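\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{adv}{Advantage}
\newtheorem{contr}{Contribution}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\title{Minimax Formulas for F Measures\\ with a Tuned Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Abstract: The F measure of a score is often reported at its best threshold. We find the exact asymptotic minimax mean squared error for estimating this best F measure, with no assumption on the distribution of the score. It equals the minimax error for one fixed prediction rule, so to first order the search over thresholds requires no additional data. The usual sample maximum does not attain it: for F1 it needs 24\% more data in the worst case. An explicit correction attains it, and keeps the usual standard error formula when the best threshold is unique. We also give confidence limits that are valid at every sample size.

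\medskip
MSC-class: 62C20, 62G15, 62G20, 60G15

\section{Introduction}

A classifier usually comes as a real score $S$ for a binary outcome $Z$, and a threshold $t$ turns it into a prediction rule $A=I(S>t)$. In the example of Jiang (2020), $Z$ records which of two brands of orange juice is bought, $S$ comes from a logistic regression, and the threshold $t=0.5$ gives an F0.5 measure of 0.861 on 535 validation purchases. In general, for $\beta>0$, $a=1/(1+\beta^2)$ and $b=1-a$, the F-beta measure of the rule is
$$
\phi(t)=\frac{E(ZA)}{E(ZA)+aE(A(1-Z))+bE(Z(1-A))}.
$$
For a rule fixed in advance, Jiang derives the standard error of the sample version $\hat\phi(t)$. He also shows that $V(\max\{a,b\})/(b\delta^2)$ positive observations (those with $Z=1$) bring the asymptotic standard error down to $\delta$ whatever the rule is, where
$$
V(z)=\max_{0\le\tau\le1}\tau(1-\tau)\{1-(1-z)\tau\}^2 .
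$$

In many applications, however, the threshold is tuned on the validation data. The number reported is then $\hat\phi_*=\max_t\hat\phi(t)$, an estimate of
$$
\phi_*=\sup_t\phi(t).
$$
This is a standard benchmark statistic in protein function prediction (Radivojac et al.\ 2013) and in contour detection (Arbel\'aez et al.\ 2011). It is biased upward, and its distribution is far from normal when many thresholds are nearly tied. Someone who plans a study for a score that has not yet been built cannot exclude such ties.

{\em How much more data does tuning require? Is there still a formula that works for every score?}

Previous work on intervals for F measures concerns a fixed rule (Jiang 2020; Lam, Gopal and Qian 2023). For tuned rules there are uniform convergence bounds (Ye et al.\ 2012) and rates for the excess risk (Chzhen 2019), which do not determine constants. Lipton, Elkan and Narayanaswamy (2014) characterize the best F1 threshold and discuss the danger of choosing it empirically. For a fixed population, the limit law of a sample supremum follows from the directional delta method (C\'arcamo, Cuevas and Rodr\'iguez 2020).

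Planning needs a bound that is uniform over populations, and here the difficulty is that a maximum is not differentiable. This problem goes back at least to Blumenthal and Cohen (1968). At a tie there is in general no regular or locally unbiased estimator (Hirano and Porter 2012). Chernozhukov, Lee and Rosen (2013) subtract multiples of standard errors before maximizing, in order to control the error on one side. Song (2014) and Fang (2014) choose additive corrections by a local minimax criterion, whose value is given by an optimization problem. Our estimator also uses a correction inside the maximum. What is new is that a particular correction brings the worst-case error over a continuum of rules all the way down to that of a single rule.

This paper has two contributions.

\begin{contr}
For every $\beta$, the number of positive observations needed to estimate $\phi_*$ with root mean squared error $\delta$ in every population is asymptotically $V(b)/(b\delta^2)$. For $\beta\ge1$ this is exactly Jiang's number for a fixed rule, and for $\beta<1$ it is smaller. The sample maximum does not attain it for any $\beta$.
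\end{contr}

\begin{contr}
We identify a population that is least favorable for overestimation by $\hat\phi_*$ at every sample size, and obtain distribution-free confidence limits from it.
\end{contr}

The main tool is an inequality for the maximum of a Brownian motion with an arbitrary drift, which bounds the mean squared error of the maximum by the mean location of the maximizer (Lemma 1).

\section{Main results}

\subsection{Formulas}

A {\em population} is any law of $(S,Z)$ on $\mathbb R\times\{0,1\}$ with $p=EZ>0$. Thresholds range over $[-\infty,\infty)$. The observations are iid, so the score must be trained on separate data. We consider two designs.
\begin{description}
\item[(D1)] Take $n$ observations, and put $m=np$.
\item[(D2)] Take observations until $m$ of them are positive.
\end{description}
Let $N$ be the number of positive observations. Let $TP,FP,FN$ count the true positives, false positives and false negatives at threshold $t$. With $0/0=0$, put
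$$
\hat\phi(t)=\frac{TP}{TP+aFP+bFN},\qquad \hat s(t)=\frac{aFP}{aFP+bFN}.
$$
Thus $\hat s(t)$ is the share of false positives in the weighted errors. Write $s(t)$ for its population version. For $\tau,u\in[0,1]$ define
$$
\sigma^2=\frac{\tau(1-\tau)(1-a\tau)}{b},\qquad
\sigma_0^2=(1-a\tau)\sigma^2,\qquad
e=\frac{\tau^2(1-\tau)^2(b-a)}{b},
$$
$$
\sigma_1^2=\sigma^2+e-\sigma_0^2=\tau^2(1-\tau)(1-b\tau),
$$
$$
\omega_\tau(u)=\sigma^2u+eu^2,\qquad v_\tau(u)=\sigma_0^2(1-2u)+\omega_\tau(u).
$$
The largest value of $\sigma_0^2$ is $V(b)/b$. It is attained at
$$
\tau_o=\{3a+2-\sqrt{9a^2-4a+4}\}/(8a).
$$

The {\em corrected maximum} is defined by
\begin{align*}
\hat s_0&=\min_t\left\{\hat s(t)+N^{1/4}\big(\hat\phi_*-\hat\phi(t)\big)\right\},\\
\tilde\phi&=\max_t\left\{\hat\phi(t)-\frac12\sqrt{\frac{\omega_{\hat\phi_*}\big((\hat s(t)-\hat s_0)_+\big)}{N}}\right\},
\end{align*}
with $\tilde\phi=0$ if $N=0$. The first line locates the strictest of the nearly optimal rules. The second charges every other nearly optimal rule half the standard error of its difference from that rule.

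\begin{prop}
Fix $\beta>0$ and either design, and let $m\to\infty$. In (i) and (iv) the supremum is over all populations, and in (D1) over all pairs of a population and an $n$ with $np=m$.

(i) The corrected maximum satisfies
$$
\limsup_{m\to\infty}\ \sup\ mE(\tilde\phi-\phi_*)^2\le V(b)/b .
$$

(ii) For each $m$ let a prevalence $p$ be given, with $\limsup p/(a+bp)<\tau_o$. Every sequence of estimators $T_m$, even with knowledge of $p$, satisfies
$$
\liminf_{m\to\infty}\ \sup\ mE(T_m-\phi_*)^2\ge V(b)/b,
$$
where the supremum is over populations with prevalence $p$ and a binary score.

(iii) Fix a population with $\phi_*<1$. Suppose that its best rule is unique, in the sense that there is an $s_*$ such that $\phi(t_j)\to\phi_*$ implies $s(t_j)\to s_*$. Then $\sqrt m(\tilde\phi-\phi_*)$ converges in distribution to a centered normal law with variance $v_{\phi_*}(s_*)$, which is the asymptotic variance of the sample F measure of the best rule. For any maximizer $\hat t$ of $\hat\phi$, this variance is consistently estimated by $v_{\hat\phi_*}(\hat s(\hat t))$.

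(iv) The uncorrected maximum satisfies
$$
\liminf_{m\to\infty}\ \sup\ mE(\hat\phi_*-\phi_*)^2\ge W(b)/b>V(b)/b,
$$
where $W(b)=b\max_\tau(\sigma^2+e/2)$. For $\beta=1$ the limit exists and equals $W(b)/b=2/(3\sqrt3)$.
\end{prop}

The constants for the three common F measures are as follows.
\begin{center}
\begin{tabular}{llll}
 & F0.5 & F1 & F2\\
\hline
$V(\max\{a,b\})$: Jiang's bound for one rule & .2050 & .1549 & .2050\\
$V(b)$: minimax value for the best threshold & .1215 & .1549 & .2050\\
$W(b)$: lower bound for the sample maximum & .1483 & .1925 & .2443
\end{tabular}
\end{center}

\begin{rem}
The proof also shows that $V(b)/b$ is the sharp constant for one fixed rule. The lower bound in (ii) comes from a single rule, and $v_\tau(s)\le V(b)/b$ is the one-point case of Lemma 3. The two problems therefore have the same minimax constant. The restriction on $p$ in (ii) keeps the rule $A\equiv1$ from being the best one. For F1 it holds when $p\le0.21$. Result (i) has no restriction on $p$.
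\end{rem}

For confidence limits we need the following {\em flat population} at level $\tau\in(0,1)$. Choose $p$ with $p/(a+bp)\le\tau$. A positive observation has $S=2$ with probability $b\tau/(1-a\tau)$, and otherwise $S$ is uniform on $(0,1)$. A negative observation has $S$ uniform on $(0,1)$ with probability $p(1-\tau)/\{(1-p)a\tau\}$, and otherwise $S=-1$. Then $\phi(t)=\tau=\phi_*$ for all $t\in[0,1]$. Note that $P(Z=1|S)$ is nondecreasing in $S$, as it should be for a sensible score.

Let $M_\tau$ denote $\hat\phi_*$ in this population under (D2). Also put
$$
f(r,x)=\frac{r}{b+ar+ax},\qquad \Lambda_\tau=\{(r,x)\in[0,1]\times[0,\infty):f(r,x)=\tau\},
$$
$$
G_\tau(y)=\max_{(r,x)\in\Lambda_\tau}P\left(\frac{K}{bm+aK+aK'}\le y\right),
$$
where $K$ is binomial $(m,r)$ and $K'$ is an independent negative binomial variable with size $m$ and mean $mx$.

\begin{prop}
Use design (D2), and let $m\ge1$ and $\alpha\in(0,1)$.

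(i) The law of $M_\tau$ does not depend on $p$. For every population and every $y$,
$$
P\big(\hat\phi(t)\ge y\text{ for some $t$ with }\phi(t)\le\tau\big)\le P(M_\tau\ge y),
$$
with equality for the flat population.

(ii) With $\inf\emptyset=1$ and $\sup\emptyset=0$, let
$$
L(y)=\inf\{\tau\in(0,1):P(M_\tau\ge y)>\alpha\},
$$
$$
U(y)=\sup\{\tau\in(0,1]:G_\tau(y)>\alpha\}.
$$
In every population, each of the events $\phi_*<L(\hat\phi_*)$ and $\phi_*>U(\hat\phi_*)$ has probability at most $\alpha$. Among nondecreasing functions with values in $[0,1]$, $L$ is the largest that gives a valid lower limit.

(iii) Let $X_0,X_1$ be independent centered normal variables with variances $\sigma_0^2,\sigma_1^2$. Then
$$
\lim_{m\to\infty}P\big(\sqrt m(M_\tau-\tau)>c\big)=E\exp\{-2(c-X_0)_+(c-X_1)_+/\sigma^2\}.
$$
\end{prop}

\subsection{Advantages}

\begin{adv}
A study can be planned before the score, the threshold or the prevalence is known.
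\end{adv}

\begin{cor}
In design (D2), the smallest $m$ for which some estimator of $\phi_*$ has root mean squared error at most $\delta$ in every population is
$$
(1+o(1))\frac{V(b)}{b\delta^2}\qquad(\delta\to0).
$$
The corrected maximum attains this. For F1, the number required by the sample maximum is larger by a factor tending to $W(0.5)/V(0.5)\approx1.242$.
\end{cor}

This is a restatement of Results (i), (ii) and (iv) of Proposition 1.

\begin{adv}
The protection against ties has no first order cost when there are none. By Proposition 1(iii), $\tilde\phi$ is then as accurate as if the best threshold had been given in advance. Computing it takes one sort of the scores and three passes through them.
\end{adv}

\begin{rem}
Proposition 1 is asymptotic, and its uniform statements concern mean squared error. We do not claim that $\tilde\phi\pm1.96\delta$ has 95\% coverage uniformly over populations. For guaranteed coverage one can use $[L(\hat\phi_*),U(\hat\phi_*)]$, which has level at least $1-2\alpha$.
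\end{rem}

\subsection{Example application}

Consider again the orange juice study, with $(a,b)=(0.8,0.2)$, $p=0.615$ and a target standard error $\delta=0.01$. For a fixed rule, Jiang plans 10250 positive observations, or 16667 purchases. By Proposition 1(i), the large sample requirement for the best F0.5 measure over all thresholds is at most
$$
\frac{V(0.2)}{0.2(0.01)^2}\approx6073
$$
positive observations, or 9875 purchases. The number goes down because Jiang's bound is not sharp for $\beta<1$ and tuning adds nothing to the sharp bound.

For F1 his bound is sharp, and $\delta=0.01$ requires about 3099 positive observations. The same number suffices after tuning if $\tilde\phi$ is reported. About 3849 are needed if $\hat\phi_*$ is reported.

One may also want to certify that the threshold actually deployed has an F measure above a prespecified $\tau$. Choose $y$ with $P(M_\tau\ge y)\le0.05$, and issue the certificate when $\hat\phi(\hat t)\ge y$. By Proposition 2(i), the probability of a false certificate is at most 0.05, however $\hat t$ was chosen.

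\subsection{Numerical illustration of Proposition 1}

The table gives limiting values of $m$ times the mean squared error for F1, in three populations with $\phi_*=\tau_o\approx0.3596$. They are calculated from the normal limits in Section 3, not simulated.
\begin{center}
\begin{tabular}{lll}
Best rules & $\hat\phi_*$ & $\tilde\phi$\\
\hline
One, with $s=0$ & .3098 & .3098\\
Two, with $s=0$ and $s=1$ & .1889 & .1978\\
All $s\in[0,1]$ (flat population) & .3778 & at most $V(b)/b\approx.3098$
\end{tabular}
\end{center}
The second row shows that the correction does not help in every population. The third shows the excess risk that it removes.

\section{Proofs of the propositions}

\subsection{An inequality for Gaussian maxima}

Let $-1<\epsilon\le1/4$. Let $Y$ be a continuous centered Gaussian process on an interval $[0,\ell]\subset[0,1]$, with covariance
$$
C(s,s')=\min(s,s')+\epsilon ss'.
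$$
Put $w(s)=C(s,s)$, and
$$
\Omega(s)=s+\epsilon s^2/2\quad\text{if }\epsilon\le0,\qquad \Omega(s)=(1+\epsilon)s\quad\text{if }\epsilon>0 .
$$

\begin{lem}
Let $0\le s_1<\dots<s_k\le\ell$, let $g_1,\dots,g_k$ be any real numbers, and put
$$
H=\max_j\left\{g_j+Y(s_j)-\tfrac12\sqrt{w(s_j)}\right\}-\max_jg_j .
$$
Let $J$ be the almost surely unique index attaining the first maximum, and $\mu=Es_J$. Then
$$
EH^2\le\tfrac32\,\Omega(\mu).
$$
\end{lem}

{\em Proof.} The Gaussian Poincar\'e inequality gives $\var H\le EC(s_J,s_J)$. Gaussian integration by parts gives
\begin{equation}\label{stein}
E(H\zeta)=\sum_jP(J=j)\cov(Y(s_j),\zeta)
\end{equation}
for every centered $\zeta$ that is jointly Gaussian with $Y$. (For this link between a maximum and its location, see Pimentel 2014.) Since $C(s,s')=\min(s,s')\{1+\epsilon\max(s,s')\}$, we have $0\le C(s,s')\le\Omega(s)$. As $\Omega$ is concave, it follows that
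\begin{equation}\label{two}
\var H\le\Omega(\mu),\qquad E\{HY(s_i)\}\le\Omega(\mu)\quad\text{for all }i.
\end{equation}

{\em Step 1: the claim holds if $EH\le0$.} By (\ref{two}) it suffices to show $(EH)^2\le\Omega(\mu)/2$. Let $i$ maximize $g_i$. If $s_i=0$, then $H\ge0$ and so $EH=0$. Otherwise put
$$
\zeta=Y(s_i)/\sqrt{w(s_i)},\qquad \psi(\zeta)=E(H|\zeta)/\sqrt{w(s_i)}.
$$
The function $\psi$ is nondecreasing because $C\ge0$, and $\psi(\zeta)\ge\zeta-1/2$. Hence $u=-E\psi$ lies in $[0,1/2]$. Since $\psi$ and $\zeta-\zeta_+$ are both nondecreasing in $\zeta$, their covariance is nonnegative. Thus
$$
\cov(\psi,\zeta)\ge\cov(\psi,\zeta_+)\ge E\{(\zeta-\tfrac12+u)\zeta_+\}
=\frac12-\frac{1/2-u}{\sqrt{2\pi}}\ge u\ge2u^2 .
$$
Multiplying by $w(s_i)$ gives $E\{HY(s_i)\}\ge2(EH)^2$, and (\ref{two}) finishes this step.

{\em Step 2: the size of $Y$ at a new record.} Let $s=s_k>0$, $y=Y(s)$ and $w=w(s)$. Suppose that $c\ge\sqrt w/2$ and that $c_j\le c$ for $j<k$. We show that the event
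$$
R=\{y-Y(s_j)>c_j\text{ for all }j<k\}
$$
satisfies
\begin{equation}\label{over}
E\{yI(R)\}\le4cP(R).
\end{equation}

Given $y$, the process $Y$ on $[0,s]$ is a standard Brownian bridge from 0 to $y$. Its law is therefore Wiener measure weighted by a constant times $\exp(\lambda y^2/2)$, where $\lambda=1/s-1/w$.

Under Wiener measure, $y-Y(s-u)$, $0\le u\le s$, is a Brownian motion from 0 that ends at $y$. On $\{y>c\}$ let $\varrho$ be its last visit to $c$. After $\varrho$ it stays above $c$, where the constraints in $R$ hold automatically. So on $\{y>c\}$ the event $R$ is determined by $\varrho$ and the path up to $\varrho$. Given these and $\{y>c\}$, the excess $z=y-c$ is the endpoint of a Brownian meander of length $s-\varrho$. Its density on $z>0$ is proportional to $z\exp\{-z^2/(2(s-\varrho))\}$ (Revuz and Yor 1999, Chapter XII).

After weighting, the conditional density of $z$ is proportional to
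$$
z\exp\left\{-\frac{z^2}{2(s-\varrho)}+\frac{\lambda(z+c)^2}{2}\right\}.
$$
Put $d=cw\lambda_+=cs\epsilon_+$. The ratio of this density to $z\exp\{-(z-d)^2/(2w)\}$ is proportional to
$$
\exp\left\{-\frac{z^2}{2}\Big(\frac1{s-\varrho}-\frac1s\Big)+cz\min(\lambda,0)\right\},
$$
which is nonincreasing in $z>0$. Also, $(z-d)_+/z$ is nondecreasing. By likelihood ratio ordering, $z$ is stochastically smaller than a variable with density proportional to $(z-d)_+\exp\{-(z-d)^2/(2w)\}$. That variable has mean $d+\sqrt{\pi w/2}$. Including the part of $R$ where $y\le c$, we obtain
$$
E\{yI(R)\}\le\big(c+d+\sqrt{\pi w/2}\big)P(R)\le\big(\tfrac54+\sqrt{2\pi}\big)cP(R),
$$
which proves (\ref{over}).

{\em Step 3: induction on $k$.} For $k=1$ we have $EH^2=\frac54w(s_1)\le\frac32\Omega(s_1)$. For $k>1$, regard $\gamma=g_k$ as a variable, and put $\bar g=\max_{j<k}g_j$. The quantities $EH$, $EH^2$ and $\mu$ are continuous in $\gamma$. As $\gamma\to-\infty$ they tend to their values for the first $k-1$ points. Moreover, $\mu$ is nondecreasing in $\gamma$, because $s_J$ is.

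Keep the notation $s,y,w$, and put
$$
R=\{J=k\},\qquad c=\sqrt w/2+(\bar g-\gamma)_+ .
$$
Then $H=y-c$ on $R$. Up to a null set, $R$ has the form in Step 2, with
$$
c_j=g_j-\gamma+\sqrt w/2-\sqrt{w(s_j)}/2\le c .
$$
For each path, $H$ is Lipschitz in $\gamma$ with derivative $I(R)-I(\gamma>\bar g)$. By (\ref{stein}), $E(Hy)=(1+\epsilon s)\mu$. Thus $\mu$ and $EH^2$ are locally absolutely continuous, and for almost every $\gamma$,
\begin{align}
(1+\epsilon s)\frac{d\mu}{d\gamma}&=E\{yI(R)\},\label{dmu}\\
\frac{d}{d\gamma}EH^2&=2E\{(y-c)I(R)\}-2I(\gamma>\bar g)EH .\label{dq}
\end{align}
Wherever $EH>0$, (\ref{over})--(\ref{dq}) give
$$
\frac{d}{d\gamma}EH^2\le\frac32E\{yI(R)\}=\frac32(1+\epsilon s)\frac{d\mu}{d\gamma}\le\frac32\frac{d}{d\gamma}\Omega(\mu).
$$
The last inequality uses $\mu\le s$ if $\epsilon\le0$, and $s\le1$ if $\epsilon>0$.

So $EH^2-\frac32\Omega(\mu)$ is nonincreasing on each component of the open set $\{\gamma:EH>0\}$. It is nonpositive at the left end of a component, by Step 1 if that end is finite and by the induction hypothesis if it is $-\infty$. Step 1 covers all other $\gamma$. Q.E.D.

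\subsection{The limit process}

Describe the rule $A=I(S>t)$ by
$$
r_t=E(ZA)/p,\qquad x_t=E(A(1-Z))/p .
$$
Then $\phi(t)=f(r_t,x_t)$ and $s(t)=ax_t/\{ax_t+b(1-r_t)\}$.

We represent all populations on one space. Take independent unit rate Poisson processes on $[0,\infty)\times[0,1]$ and on $[0,\infty)\times[0,\infty)$, and call the first coordinate time. Let $N_1(h,r)$ and $N_0(h,x)$ count their points in $[0,h]\times[0,r)$ and $[0,h]\times[0,x)$. A point of the first process with second coordinate $z$ is a positive observation with score $\inf\{t:r_t\le z\}$. A point of the second with $z<(1-p)/p$ is a negative observation with score $\inf\{t:x_t\le z\}$.

In order of time, these observations are iid from the population. If $T$ is the time at which sampling stops, then simultaneously for all $t$,
$$
TP=N_1(T,r_t),\qquad FP=N_0(T,x_t),\qquad N=N_1(T,1).
$$
Hence $\hat\phi(t)=\hat f(r_t,x_t)$, where
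$$
\hat f(r,x)=\frac{N_1(T,r)}{bN+aN_1(T,r)+aN_0(T,x)},\qquad (r,x)\in[0,1]\times[0,\infty).
$$
Put $\xi_m=\sqrt m(\hat f-f)$. For independent Brownian motions $B_1,B_0$, put
$$
\xi(r,x)=\frac{(1-af)B_1(r)-bfB_1(1)-afB_0(x)}{b+ar+ax},\qquad f=f(r,x).
$$
Below, $\|\cdot\|$ is the supremum norm, and $c_0$ denotes constants depending only on $\beta$.

\begin{lem}
Along any sequence of populations with $m\to\infty$, in either design, $E\|\xi_m\|^4$ is bounded, and the data can be coupled with $\xi$ so that $\|\xi_m-\xi\|\to0$ in probability. In addition,
\begin{equation}\label{lln}
\sup_r\left|\frac{N_1(T,r)}m-r\right|+\sup_x\frac{|N_0(T,x)/m-x|}{1+x}=o_p(1).
\end{equation}
\end{lem}

{\em Proof.} Write $\bar N_i(h,z)=N_i(h,z)-hz$, and give the pair $\bar N(h)$ the norm
$$
|\bar N(h)|_*=\sup_r|\bar N_1(h,r)|+\sup_x|\bar N_0(h,x)|/(1+x).
$$
For $h\ge1$, Doob's inequality gives $E\sup_{x\le2^j}|\bar N_0(h,x)|^4\le c_0h^24^j$, and similarly for $\bar N_1$. Summing over dyadic ranges of $x$, and then applying Doob's inequality in time, gives
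\begin{equation}\label{doob}
E\sup_{h'\le h}|\bar N(h')|_*^4\le c_0h^2 .
\end{equation}
The same dyadic bound controls large $x$. By Donsker's theorem and Skorokhod's representation, $\bar N(m)/\sqrt m$ can therefore be coupled with $(B_1,B_0)$ so that their difference is $o_p(1)$ in this norm.

The time $T$ is gamma distributed with mean $m$ and shape at least $m$. So, outside an event of probability $O(\exp(-m^{1/3}/c_0))$, we have $|T-m|\le m^{2/3}$ and $N\ge m/2$. Applying (\ref{doob}) to increments gives $|\bar N(T)-\bar N(m)|_*=O_p(m^{1/3})$, and (\ref{lln}) follows.

Since $(1-af)r-bf-afx=0$,
$$
\hat f-f=\frac{(1-af)\bar N_1(T,r)-bf\bar N_1(T,1)-af\bar N_0(T,x)}{bN+aN_1(T,r)+aN_0(T,x)}
$$
whenever $N>0$. Here $f\le c_0/(1+x)$. By (\ref{lln}), the denominator is $m(b+ar+ax)(1+o_p(1))$ uniformly. This proves the approximation. The moment bound follows from the same identity and (\ref{doob}), using $\|\xi_m\|\le\sqrt m$ on the exceptional event. Q.E.D.

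\medskip
For $\tau\in(0,1)$, the point of the segment $\Lambda_\tau$ with false positive share $s\in[0,1]$ is
\begin{equation}\label{param}
r=\frac{b\tau}{1-a\tau-(1-\tau)s},\qquad x=\frac{(1-a\tau)r-b\tau}{a\tau}.
\end{equation}
Let $X(s)$ be the value of $\xi$ at this point. For two points of $\Lambda_\tau$ with $r\le r'$, the covariance of $\xi$ is
$$
\frac{\tau^2}{rr'}\left\{(1-a\tau)r-b\tau(1-a\tau)(r+r')+b\tau^2(b-a)\right\}.
$$
Substituting (\ref{param}) gives
\begin{equation}\label{cov}
\cov(X(s),X(s'))=\sigma_0^2(1-s-s')+\sigma^2\min(s,s')+ess' .
\end{equation}
In particular, $\var X(s)=v_\tau(s)$, and an increment of length $u$ has variance $\omega_\tau(u)$. Comparing covariances also shows that
\begin{equation}\label{bridge}
X(s)=(1-s)X_0+sX_1+\sigma B^\circ(s),
\end{equation}
where $X_0,X_1$ are as in Proposition 2(iii) and $B^\circ$ is an independent Brownian bridge.

The ratio $\epsilon=e/\sigma^2=\tau(1-\tau)(b-a)/(1-a\tau)$ lies in $(-1,1/4]$, because both $1-\tau$ and $b-a$ are at most $1-a\tau$. So Lemma 1 applies to the increments of $X/\sigma$.

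\subsection{The risk in the limit}

\begin{lem}
Let $\tau\in(0,1)$ and $s_0\in[0,1]$. Let $u:\Theta\to[0,1-s_0]$ and $g:\Theta\to\mathbb R$ be nonrandom functions on a set $\Theta$, with $\sup g=0$. Then
$$
E\left[\sup_{t\in\Theta}\left\{g(t)+X(s_0+u(t))-\tfrac12\sqrt{\omega_\tau(u(t))}\right\}\right]^2\le V(b)/b .
$$
\end{lem}

{\em Proof.} By path continuity, the supremum can be taken over a countable dense subset of the pairs $(u(t),g(t))$. By dominated convergence we may then assume that $\Theta$ is finite, subtracting $\max g$ from $g$ if necessary. Among points with equal $u$, keep only one with the largest $g$.

Apply Lemma 1 to $Y(u)=\{X(s_0+u)-X(s_0)\}/\sigma$. The supremum equals $X(s_0)+\sigma H$. By (\ref{cov}), $\cov(X(s_0),\sigma Y(u))=(es_0-\sigma_0^2)u$. By (\ref{stein}) and Lemma 1, the second moment is therefore at most
$$
v_\tau(s_0)+2(es_0-\sigma_0^2)\mu+\tfrac32\sigma^2\Omega(\mu)
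=v_\tau(s_0+\mu)+\tfrac32\sigma^2\Omega(\mu)-\omega_\tau(\mu).
$$
The function $\frac32\sigma^2\Omega-\omega_\tau$ is increasing on $[0,1]$. With $q=s_0+\mu\in[0,1]$, our bound is thus at most
$$
\rho=\sigma_0^2(1-2q)+\tfrac32\sigma^2\Omega(q).
$$
It remains to show that $b\rho\le V(b)$.

{\em Case $b\ge a$.} Here $\rho$ is affine in $q$. At $q=0$ it equals $\sigma_0^2\le V(b)/b$. At $q=1$,
\begin{align*}
b\rho&=\tau(1-\tau)\left\{\tfrac12(1-a\tau)^2+\tfrac32b\tau(1-b\tau)\right\}\\
&\le\frac14\left\{\frac12+\frac{(5b-2)^2}{8(2b^2+2b-1)}\right\}\le\frac{(1+b)^2}{16}.
\end{align*}
The first inequality maximizes each of the two quadratics in $\tau$. The second follows from $b\ge1/2$ and the identity
$$
2(2b^2+2b-1)(b^2+2b-1)-(5b-2)^2=(2b-1)^2(b^2+4b-2).
$$
Finally, $(1+b)^2/16\le V(b)$, as is seen by taking $\tau=1/2$ in the definition of $V$.

{\em Case $b<a$.} Put $\theta=a\tau$. Now $e<0$ and
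$$
\rho=\sigma_0^2+\sigma^2(2\theta-\tfrac12)q+\tfrac34eq^2 .
$$
If $\theta\le1/4$, then $\rho\le\sigma_0^2$. Suppose that $\theta>1/4$, and put $y=\theta(a-\theta)$ and $z=qy$. Taking $\tau=1/(4a)$ in the definition of $V$ gives $a^2V(b)\ge\frac9{64}(a-\frac14)$. So it suffices to show that $\Delta=a^2b\rho-\frac9{64}(a-\frac14)$ is nonpositive. Explicitly,
$$
\Delta=\theta(a-\theta)(1-\theta)^2+(1-\theta)(2\theta-\tfrac12)z-\frac{3(2a-1)}{4a^2}z^2-\frac9{64}\Big(a-\frac14\Big).
$$

Hold $\theta$ and $z$ fixed, and let $a$ vary over the interval of values in $[1/2,1]$ for which $\theta(a-\theta)\ge z$. The function $(2a-1)/a^2$ is concave there, so $\Delta$ is convex in $a$. We need only check the two endpoints.

At $a=1$, maximizing over $z$ gives
$$
\Delta\le\tfrac13(1-\theta)^2(\theta+\tfrac12)^2-\tfrac{27}{256}\le0,
$$
because $(1-\theta)(\theta+\frac12)\le\frac9{16}$.

At the other endpoint, either $z=y$ or $a=1/2$. If $a=1/2$, then $\Delta$ is increasing in $z$, so we may again take $z=y$. Then
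$$
\Delta\le\frac9{16}y-\frac{3(2a-1)}{4a^2}y^2-\frac9{64}\Big(a-\frac14\Big).
$$
The right side is increasing in $y\in[0,1/4]$, and $y\le a^2/4$. Hence
$$
\Delta\le-\tfrac3{64}(2a-1)\left(a^2-\tfrac32a+\tfrac34\right)\le0 .
$$
Q.E.D.

\subsection{Proof of Proposition 1}

For (i): Take any sequence of populations with $m\to\infty$. By passing to subsequences, we may assume that $\phi_*\to\tau\in[0,1]$. We have
$$
\sqrt m|\tilde\phi-\phi_*|\le\|\xi_m\|+c_0\sqrt{m/\max(N,1)}.
$$
The right side has a bounded fourth moment, so $m(\tilde\phi-\phi_*)^2$ is uniformly integrable. Put
$$
\Theta=\{t:\phi_*-\phi(t)\le m^{-1/3}\},\qquad g(t)=\sqrt m(\phi(t)-\phi_*).
$$
Outside $\Theta$ we have $g<-m^{1/6}$. So, with probability tending to one, all maximizers in the definitions of $\tilde\phi$ and $\hat\phi_*$ lie in $\Theta$.

First let $\tau\in\{0,1\}$. Then $\sup_u\omega_{\hat\phi_*}(u)=o_p(1)$. If $\tau=1$, the points $(r_t,x_t)$ with $t\in\Theta$ tend uniformly to $(1,0)$, where $\xi$ vanishes. If $\tau=0$, each of them has $r_t$ small or $x_t$ large. But $\xi(0,x)=0$, and $\xi\to0$ uniformly in $r$ as $x\to\infty$. In both cases Lemma 2 gives $\sqrt m(\tilde\phi-\phi_*)=o_p(1)$, so the normalized risk tends to zero.

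Now let $\tau\in(0,1)$. The denominator of $s(t)$ equals $(1-\phi(t))(b+ar_t+ax_t)$, which is eventually bounded below by a positive constant times $1+x_t$. By (\ref{lln}), $\sup_t|\hat s(t)-s(t)|=o_p(1)$. Define the nonrandom number
$$
s_0=\inf_t\left\{s(t)+m^{1/4}(\phi_*-\phi(t))\right\}\in[0,1].
$$
In the definitions of $s_0$ and $\hat s_0$, only thresholds whose second term is at most 2 matter. Since $N/m\to1$ and $m^{1/4}\|\hat f-f\|\to0$ in probability, we get $\hat s_0=s_0+o_p(1)$.

For $t\in\Theta$ we have $s(t)\ge s_0-m^{-1/12}$. Thus $u(t)=(s(t)-s_0)_+$ satisfies $s_0+u(t)=s(t)+o(1)$, uniformly on $\Theta$. Also $\phi(t)\to\tau$ uniformly on $\Theta$. By Lemma 2 and the continuity of $\xi$, of $\omega$ and of the map (\ref{param}),
\begin{equation}\label{red}
\sqrt m(\tilde\phi-\phi_*)=\sup_{t\in\Theta}\left\{g(t)+X(s_0+u(t))-\tfrac12\sqrt{\omega_\tau(u(t))}\right\}+o_p(1).
\end{equation}
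The objects $\Theta,g,u,s_0$ depend on $m$, but Lemma 3 applies for each $m$. The supremum is bounded in absolute value by $\|X\|+c_0$. So the squares of both sides are uniformly integrable, and (i) follows.

\medskip
For (ii): Let $S=1$ for a fraction $r$ of the positives, and $S=0$ for all other observations. For $r$ in a small fixed neighborhood of $r_o=b\tau_o/(1-a\tau_o)$ and large $m$,
$$
\phi_*=\max\left\{\frac{r}{b+ar},\frac{p}{a+bp}\right\}=\frac r{b+ar}.
$$
The law of the outcomes $Z_i$ does not depend on $r$. Given them, the $N$ positive observations are Bernoulli trials with parameter $r$. In either design $EN=m$, so the Fisher information is $m/\{r(1-r)\}$.

Take a smooth prior supported in this neighborhood, with finite Fisher information $I_0$, and write $E_0$ for the prior mean. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk of any estimator below by
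$$
\frac{\left[E_0\{b/(b+ar)^2\}\right]^2}{mE_0\{1/(r(1-r))\}+I_0}.
$$
Multiply by $m$, let $m\to\infty$, and then concentrate the prior at $r_o$. The limit is
$$
\frac{b^2r_o(1-r_o)}{(b+ar_o)^4}=\frac{\tau_o(1-\tau_o)(1-a\tau_o)^2}{b}=\frac{V(b)}b .
$$

\medskip
For (iii): Here $\tau=\phi_*\in(0,1)$. Uniqueness gives $s_0\to s_*$, and $s(t)\to s_*$ uniformly on $\Theta$. So the right side of (\ref{red}) is $X(s_*)+o_p(1)$. By Lemma 2, $X(s_*)$ is also the limit for the sample F measure of the best rule. Since $\hat t\in\Theta$ with probability tending to one, $\hat s(\hat t)\to s_*$ in probability, and the variance estimate is consistent.

\medskip
For (iv): In the flat population, Lemma 2 shows that $\sqrt m(\hat\phi_*-\tau)$ converges in distribution and in second moment to $M=\max_sX(s)$. By (\ref{bridge}) and the reflection formula for a Brownian bridge,
\begin{equation}\label{refl}
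P(M>c\mid X_0,X_1)=\exp\{-2(c-X_0)_+(c-X_1)_+/\sigma^2\}.
\end{equation}
Hence $(M-X_0)(M-X_1)$ is exponential with mean $\sigma^2/2$. The conditional law of $M-(X_0+X_1)/2$ depends only on $|X_1-X_0|$, so this variable is uncorrelated with $X_0+X_1$. Therefore
$$
EM^2=\frac{\sigma^2}2+E\{M(X_0+X_1)\}=\frac{\sigma^2+\sigma_0^2+\sigma_1^2}2=\sigma^2+\frac e2 .
$$
This exceeds $\sigma_0^2$, since $\sigma^2>\sigma_0^2$. The two inequalities in (iv) follow.

For the upper bound let $\beta=1$, so that $e=0$ and $\sigma^2=\sigma_0^2+\sigma_1^2$. Repeat the reduction in (i) without the correction and with $s_0=0$. It leaves us to bound
$$
Q=E\Big[\max_j\{g_j+X(s_j)\}\Big]^2,\qquad \max_jg_j=0 .
$$
Define $H$ as in Lemma 1, but without the square root terms. Then $EH\ge0$ always, and (\ref{dmu}) and (\ref{dq}) hold with $c=(\bar g-\gamma)_+$. They give $dEH^2/d\gamma\le2\,d\mu/d\gamma$, so $EH^2\le2\mu$ by the same induction. By (\ref{stein}),
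$$
Q\le\sigma_0^2-2\sigma_0^2\mu+2\sigma^2\mu=\sigma_0^2+2\sigma_1^2\mu .
$$
By (\ref{bridge}), replacing $s$ by $1-s$ interchanges $\sigma_0$ and $\sigma_1$. So we also have $Q\le\sigma_1^2+2\sigma_0^2(1-\mu)$. One of $\mu$ and $1-\mu$ is at most $1/2$, and hence
$$
Q\le\sigma^2=\tau(1-\tau)(2-\tau)\le2/(3\sqrt3).
$$
Q.E.D.

\subsection{Proof of Proposition 2}

For (i): In design (D2), $T$ is the time of the $m$th point of the first Poisson process. So the random function $\hat f$ does not depend on the population. It is nondecreasing in $r$ and nonincreasing in $x$.

From a point with $f(r,x)\le\tau$, move along the straight line to $(1,0)$, where $f=1$. This line meets $\Lambda_\tau$, and $\hat f$ does not decrease along it. Thus
$$
\sup\{\hat f(r,x):f(r,x)\le\tau\}=\max_{\Lambda_\tau}\hat f .
$$
In the flat population, the points $(r_t,x_t)$ all have $f\le\tau$ and include the whole of $\Lambda_\tau$. So the right side is $M_\tau$. This proves (i), and shows that $\hat\phi_*\le M_{\phi_*}$ in every population with $\phi_*<1$.

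\medskip
For (ii): We use the construction of Buehler (1957). The lower limit cannot fail if $\phi_*=1$. Otherwise let $\bar G(y)=P(M_{\phi_*}\ge y)$. If $\phi_*<L(\hat\phi_*)$, then $\bar G(M_{\phi_*})\le\bar G(\hat\phi_*)\le\alpha$. This has probability at most $\alpha$.

For the upper limit, let $(r_*,x_*)\in\Lambda_{\phi_*}$ be a limit point of $(r_t,x_t)$ along a maximizing sequence. Almost surely $\hat f$ is constant near this point, so $\hat\phi_*\ge\hat f(r_*,x_*)$. The counts $N_1(T,r_*)$ and $N_0(T,x_*)$ have the joint law of $K$ and $K'$. Hence the distribution function $G$ of $\hat f(r_*,x_*)$ is at most $G_{\phi_*}$. If $\phi_*>U(\hat\phi_*)$, then $G(\hat f(r_*,x_*))\le G_{\phi_*}(\hat\phi_*)\le\alpha$. This too has probability at most $\alpha$.

Finally, suppose that $L'$ is nondecreasing and $1\ge L'(y)>L(y)$ for some $y$. Then $P(M_\tau\ge y)>\alpha$ for some $\tau<L'(y)$. In the flat population at this level, $L'(\hat\phi_*)>\phi_*$ with probability greater than $\alpha$. So $L'$ is not a valid lower limit.

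\medskip
For (iii): By Lemma 2, $\sqrt m(M_\tau-\tau)=\max_{\Lambda_\tau}\xi_m$ converges in distribution to $M$. Take expectations in (\ref{refl}), and note that the resulting function of $c$ is continuous.

Q.E.D.

\section*{References}

\begin{description}

\item Arbel\'aez, P., Maire, M., Fowlkes, C., and Malik, J. (2011). Contour Detection and Hierarchical Image Segmentation. IEEE Transactions on Pattern Analysis and Machine Intelligence 33, 898--916.

\item Blumenthal, S., and Cohen, A. (1968). Estimation of the Larger of Two Normal Means. Journal of the American Statistical Association 63, 861--876.

\item Buehler, R. J. (1957). Confidence Intervals for the Product of Two Binomial Parameters. Journal of the American Statistical Association 52, 482--493.

\item C\'arcamo, J., Cuevas, A., and Rodr\'iguez, L.-A. (2020). Directional Differentiability for Supremum-Type Functionals: Statistical Applications. Bernoulli 26, 2143--2175.

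\item Chernozhukov, V., Lee, S., and Rosen, A. M. (2013). Intersection Bounds: Estimation and Inference. Econometrica 81, 667--737.

\item Chzhen, E. (2019). Optimal Rates for F-score Binary Classification. arXiv:1905.04039.

\item Fang, Z. (2014). Optimal Plug-in Estimators of Directionally Differentiable Functionals. Working paper.

\item Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees Inequality: A Bayesian Cram\'er--Rao Bound. Bernoulli 1, 59--79.

\item Hirano, K., and Porter, J. R. (2012). Impossibility Results for Nondifferentiable Functionals. Econometrica 80, 1769--1790.

\item Jiang, W. (2020). Statistical Formulas for F Measures. arXiv:2012.14894.

\item Lam, K. F. Y., Gopal, V., and Qian, J. (2023). Confidence Intervals for the F1 Score: A Comparison of Four Methods. arXiv:2309.14621.

\item Lipton, Z. C., Elkan, C., and Narayanaswamy, B. (2014). Thresholding Classifiers to Maximize F1 Score. arXiv:1402.1892.

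\item Pimentel, L. P. R. (2014). On the Location of the Maximum of a Continuous Stochastic Process. Journal of Applied Probability 51, 152--161.

\item Radivojac, P., et al.\ (2013). A Large-Scale Evaluation of Computational Protein Function Prediction. Nature Methods 10, 221--227.

\item Revuz, D., and Yor, M. (1999). Continuous Martingales and Brownian Motion, 3rd edition. Berlin: Springer.

\item Song, K. (2014). Local Asymptotic Minimax Estimation of Nonregular Parameters with Translation-Scale Equivariant Maps. Journal of Multivariate Analysis 125, 136--158.

\item Ye, N., Chai, K. M. A., Lee, W. S., and Chieu, H. L. (2012). Optimizing F-measure: A Tale of Two Approaches. arXiv:1206.4625.

\end{description}

\end{document}
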